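# A Short Proof of the Equilibrium Theorem for Rule Enforcing Through Ordering

Claude

*Autonomous unpublished manuscript*

**Abstract.** An authority that can prosecute only a few offenders at a time may still collect fines from many, if it announces the order of prosecution. Sychrovsky, Desai and Loebl model this by the game $w$-Fines and state that a threshold strategy is its unique equilibrium. We derive their theorem from one monotonicity lemma and one telescoping sum. We assume that agents forget to pay with probability $p<1$, we identify strategy profiles that produce the same play, and we break ties in favour of not paying. Uniqueness can fail without any one of these conventions, but when the other parameters are fixed, ties occur for only finitely many ratios of penalty to fine. We also give a short proof of their binomial inequality, in the non-strict form used in their appendix.

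**Keywords:** rule enforcing; mechanism design; threshold equilibrium

## 1 Introduction

Suppose that a city offers each minor traffic offender a small fine as an alternative to a costly legal process. If there are many offenders and few officials, random prosecution is a weak threat and the fine is ignored. A public queue changes this. The offenders at its head are sure to be prosecuted, so they pay, and this exposes those behind them.

Sychrovsky, Desai and Loebl [1] study how far the pressure travels when offenders sometimes forget to pay. Their main result, Theorem 3 of [1], solves the game $w$-Fines, in which the queue is processed for $w$ rounds. It says that in the unique equilibrium an agent tries to pay exactly when he stands before a *critical position*, which depends on the round. In this paper we give a simpler proof.

### 1.1 Main Contribution

The proof in [1] computes prosecution probabilities by cases, derives expected payments from them, and solves the one-round game. It then runs an induction over agents inside an induction over the horizon.

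We treat prosecution as a move to a non-positive position, which costs the penalty. A round then becomes a single subtraction, and neither prosecution probabilities nor a separate one-round game are needed. Our only induction shows that it is never worse to stand further back (Lemma 1). A telescoping sum then gives the exact cost of any deviation, and both the equilibrium property and uniqueness are read off from it (Theorem 1).

Lemma 1 also supplies a step that is not argued in [1]. The definition of the critical position makes not paying optimal *at* that position, while the theorem needs this at every later position too.

Theorem 1 covers every horizon, capacity and queue length, and allows mixed strategies that differ between agents. Three conventions left implicit in [1] must be stated: the probability of forgetting is less than one, uniqueness refers to play, and agents do not pay at ties. Section 3.3 shows that each is necessary, and determines exactly when the last can be dropped.

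The longest proof in [1] concerns an auxiliary inequality between binomial tails. The equilibrium theorem does not depend on it. We prove its non-strict form in Appendix A, and give a counterexample to its strict form in Section 3.4.

### 1.2 Related Work

The model was introduced in [2]. The critical strategy, the observation that an agent is affected only by those in front of him, and the idea of arguing along the queue are taken from [1]. We know of no other proof of the theorem for general $w$. In a model of tax collection, Chassang, Del Carpio and Kapon [3] also use a priority order to obtain a unique outcome.

Our two tools are standard in dynamic programming. Monotone value functions are treated in [4, Section 4.7], and the telescoping sum is an instance of the performance difference identity of Kakade and Langford [5]. We prove what we use.

The binomial inequality is close to classical results. Its boundary case is due to Jogdeo and Samuels [6], who extended a theorem of Chaundy and Bullard [7]. Pinelis [8] and Wiklund [9] prove related statements by studying a ratio of two integrals, as we do.

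## 2 Problem Definition

Informally, agents wait in a queue and are repeatedly invited to pay a fine. After each invitation, the first few who have not paid are prosecuted. The parameters are the fine $F>0$, the penalty $Q>F$, the probability of ignorance $p\in[0,1)$, and three positive integers: the capacity $k$, the horizon $w$ and the number of agents $x_0$. We write $B(j,p)$ for a binomial random variable with $j$ trials and success probability $p$.

### 2.1 Round: One Step of the Game

Round $t$ has three phases.

1. Each agent in the queue observes $t$ and his position $n$, and declares a probability $q\in[0,1]$ of paying. He forgets with probability $p$, so he pays $F$ with probability $(1-p)q$, independently of the others.
2. The agents who paid leave. The others keep their relative order.
3. The first $k$ remaining agents, or all of them if there are fewer, pay $Q$ and leave.

Thus, if the agent at position $n$ does not pay and $\gamma$ agents in front of him do, he moves according to

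$$
n\ \longmapsto\ n-k-\gamma, \tag{1}
$$

where a non-positive result means that he pays $Q$ and leaves.

### 2.2 $w$-Fines: A Game of $w$ Rounds

The game starts with agents $1,\dots,x_0$ in this order and lasts $w$ rounds. Agents still in the queue at the end pay nothing. This is the game of [1, Definition 4]. The sorting step used there has no effect, because everyone who remains has paid zero.

A strategy $\pi_a$ of agent $a$ assigns a declaration $\pi_a(n,t)$ to each position and round. Let $m_a$ be his total payment.

**Definition 1 (Equilibrium).** A strategy profile is an *equilibrium* if no agent $a$ can lower $\mathbb E[m_a]$ by changing his own strategy.

Rule (1) does not involve anyone behind the agent. Hence *the play of agents $1,\dots,a$ does not depend on the strategies of the later agents*. We call this the *ordering property*.

## 3 Analytic Solution

### 3.1 Critical Strategy

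We define the critical positions $r_t$ together with two costs. For an agent at position $n$ in round $t$, the number $G_t(n)$ will be his expected payment, and $X_t(n)$ his expected payment if he does not pay the fine in that round. Let $\gamma_j$ be the number of successes among the first $j$ terms of one sequence of independent trials with success probability $1-p$.

**Definition 2 (Critical strategy).** Put $G_t(n)=Q$ for $n\le0$ and all $t$, and $G_{w+1}(n)=0$ for $n\ge1$. For $t=w,\dots,1$, let $r_t$ be the least $n\geq 1$ with

$$
\mathbb E\,G_{t+1}(n-k-\gamma_{n-1})\le F, \tag{2}
$$

or $\infty$ if there is none. For $n\ge1$, let $\pi^{\rm crit}(n,t)$ be $1$ if $n<r_t$ and $0$ otherwise, and put

$$
X_t(n)=\mathbb E\,G_{t+1}\big(n-k-\gamma_{\min(n,r_t)-1}\big), \tag{3}
$$

$$
G_t(n)=X_t(n)+(1-p)\,\pi^{\rm crit}(n,t)\,\big(F-X_t(n)\big). \tag{4}
$$

We call $\pi^{\rm crit}$ the *critical strategy*. A pair $(n,t)$ with $n\le x_0$ and $X_t(n)=F$ is a *tie*.

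This is the $w$-critical strategy of [1], with $r_t=r^{w,t}$. Indeed, splitting (2) or (3) according to whether the new position is positive gives the expression $\alpha Q+(1-\alpha)\mathcal G$ used there. Here $\alpha$ is the probability of prosecution, and $\mathcal G$ is the expected later payment given that the agent survives the round. (The text of [1] defines $\mathcal G$ in this way, although its displayed formula omits the conditioning.)

**Lemma 1.** $X_t(n)>F$ *if and only if* $n<r_t$.

*Proof.* We show along the way, by downward induction on $t$, that $G_t$ is non-increasing on $\mathbb Z$. This is clear for $G_{w+1}$. Assume it for $G_{t+1}$.

When $n$ grows by one, $\gamma_{\min(n,r_t)-1}$ grows by at most one, so the argument of $G_{t+1}$ in (3) does not decrease. Hence $X_t$ is non-increasing, and it is at most $Q$. For $n\le r_t$, the number $X_t(n)$ is the left side of (2). Therefore $X_t(n)>F$ for $n<r_t$, and $X_t(n)\le X_t(r_t)\le F$ for $n\ge r_t$.

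It follows from (4) that $G_t=\min\{X_t,\ pX_t+(1-p)F\}$ on the positive integers. This function is non-increasing and at most $Q$, which completes the induction. ∎

### 3.2 Equilibrium of $w$-Fines

We say that an agent *follows* $\pi^{\rm crit}$ in a given profile if, with probability one, all the declarations he makes are those of $\pi^{\rm crit}$. An equilibrium is *unique* if every equilibrium produces the same declarations with probability one.

**Theorem 1 (Equilibrium of $w$-Fines).** *Let $p<1$. The critical profile, in which all agents use $\pi^{\rm crit}$, is an equilibrium. In every equilibrium in which agents declare $0$ at ties, all agents follow $\pi^{\rm crit}$. In particular, if there are no ties, the critical profile is the unique equilibrium.*

*Proof.* Suppose that agents $1,\dots,a-1$ follow $\pi^{\rm crit}$. By the ordering property, they do so whatever strategy $a$ uses. Let $n_t$ and $q_t$ be the position and declaration of $a$ in round $t$. We claim that

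$$
\mathbb E[m_a]=G_1(a)+(1-p)\,\mathbb E\sum_t\big|q_t-\pi^{\rm crit}(n_t,t)\big|\cdot\big|F-X_t(n_t)\big|, \tag{5}
$$

where the sum runs over the rounds in which $a$ takes part.

Let $Y_t=G_t(n_t)$ if $a$ is still in the queue after $t-1$ rounds, and let $Y_t=m_a$ otherwise. Then $Y_1=G_1(a)$ and $Y_{w+1}=m_a$, and $Y_t$ is constant once $a$ has left.

Condition on the history before a round $t$ in which $a$ takes part. Exactly $\min(n_t,r_t)-1$ agents in front of him try to pay. With probability $(1-p)q_t$ he pays, and $Y_{t+1}=F$. Otherwise $Y_{t+1}$ has mean $X_t(n_t)$, by (1) and (3). Subtracting (4), we find that the conditional mean of $Y_{t+1}-Y_t$ is

$$
(1-p)\,\big(q_t-\pi^{\rm crit}(n_t,t)\big)\big(F-X_t(n_t)\big).
$$

By Lemma 1, the last two factors are both non-positive if $n_t<r_t$, and both non-negative otherwise. Summing over $t$ proves (5).

The sum in (5) is non-negative, and it vanishes when $a$ uses $\pi^{\rm crit}$. So the best responses of $a$ are exactly the strategies that almost surely agree with $\pi^{\rm crit}$ outside ties. In particular, the critical profile is an equilibrium. In any equilibrium, the first agent who does not follow $\pi^{\rm crit}$ can therefore depart from it only at ties. There $\pi^{\rm crit}$ declares $0$, so if he also declares $0$ at ties, he does not depart from it at all. ∎

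### 3.3 Scope of Uniqueness

The conventions in Theorem 1 cannot be removed.

- If $p=1$, declarations have no effect, and every profile is an equilibrium.
- Declarations that are never made are arbitrary. For example, agent $1$ always leaves in the first round, so his plan for the second round is irrelevant.
- For $w=k=1$, $x_0=2$, $p=1/2$ and $Q=2F$, we have $X_1(2)=F$. Agent $2$ is indifferent, and each of his declarations gives an equilibrium.

The second point disappears if one requires an equilibrium from every round onwards and for every queue of remaining agents, as the induction in [1] implicitly does. Apply Theorem 1 to the game that starts from that round and queue. Positions in its first round are deterministic, so the declarations made there are forced, under the same convention on ties.

The third point is exceptional, and it can be described exactly.

**Proposition 1.** *Fix $w,k,x_0$ and $p<1$.*

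1. *Ties exist for only finitely many values of $Q/F$.*
2. *Without any convention on ties, the critical profile is the unique equilibrium if and only if, under this profile, every agent almost surely avoids all ties.*

*Proof.* 1. If $p=0$, then $X_t\equiv Q$ and there are no ties, so let $p>0$. Unwinding (3) and (4) gives $X_t(n)=uQ+vF$, where $u$ and $v$ are the probabilities that the agent eventually pays $Q$ and $F$, respectively. We have $v<1$, since he may forget in every remaining round. A tie thus forces $u>0$ and $Q/F=(1-v)/u$. For $n\le x_0$, the pair $(u,v)$ depends on $Q$ and $F$ only through the integers $\min(r_j,x_0+1)$, $1\le j\le w$. Hence only finitely many pairs occur.

2. Take an equilibrium in which some agent does not follow $\pi^{\rm crit}$. Let $a$ be the first such agent, and $t$ the first round in which he departs from it with positive probability. By (5), this happens at a tie. Before round $t$, agents $1,\dots,a$ play as in the critical profile, so that profile also brings $a$ to this tie with positive probability.

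Conversely, suppose that the critical profile brings $a$ to a tie with positive probability. Change his declaration there to $1$. By (5), he still plays a best response. Now let agents $a+1,\dots,x_0$ in turn choose best responses to those in front of them. These exist because an agent's expected payment is continuous on the compact cube of his strategies. By the ordering property, the result is an equilibrium, and $a$ does not follow $\pi^{\rm crit}$ in it. ∎

### 3.4 The Binomial Inequality

Theorem 1 of [1] states that $\alpha(p,n,k)\ge\alpha(p,2n,2k)$ for $1\le k<(n-1)p$. The body of [1] defines $\alpha(p,n,k)$ as $\mathbb P[B(n-1,p)<k]$, while its appendix works with $\mathbb P[B(n-1,p)\le k]$.

With the strict definition the statement is false. For $p=1/10$, $n=12$ and $k=1$, the right side divided by the left side is $3.2\cdot0.9^{11}>1.004$. With the non-strict definition it follows from the next theorem.

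**Theorem 2.** *Let $1\le k<N$ be integers and let $k/N\le p<1$. Then $\mathbb P[B(mN,p)\le mk]$ is non-increasing in $m=1,2,\dots$*

We prove this in Appendix A. Taking $N=n-1$ and then adding one trial gives

$$
\mathbb P[B(n-1,p)\le k]\ \ge\ \mathbb P[B(2n-2,p)\le 2k]\ \ge\ \mathbb P[B(2n-1,p)\le 2k],
$$

which is the required inequality. For $p=1$, both of its sides are zero.

## 4 Conclusion

The equilibrium of $w$-Fines rests on two facts: an agent cannot influence those in front of him, and it is never worse for him to stand further back. The second gives the threshold form. The first makes the best response of each agent an individual problem, which identity (5) solves.

*Future work:* In the general Queue game of [1], partial payments let agents overtake one another, so the ordering property fails. Our argument does not cover that game, and it would be interesting to find a substitute for (5) there.

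## A Proof of Theorem 2

Let $P_m=\mathbb P[B(mN,p)\le mk]$. This is the probability that the $(mk+1)$-th smallest of $mN$ independent uniform points of $[0,1]$ exceeds $p$. That point has density proportional to $\big(y^k(1-y)^{N-k}\big)^m/(1-y)$.

Substitute $y=1-(1-p)e^{-x}$, so that $dy=(1-y)\,dx$ and $y=p$ corresponds to $x=0$. The density of $x$ is proportional to $e^{-m\varphi(x)}$, where

$$
\varphi(x)=-k\log\frac yp-(N-k)\log\frac{1-y}{1-p}
$$

for $x>\log(1-p)$, and $\varphi(x)=\infty$ otherwise. We have $\varphi'=N-k/y$ and $\varphi''=k(1-y)/y^2$. Thus $\varphi(0)=0$, $\varphi'(0)\ge0$, and $\varphi''$ is decreasing.

Rescaling by $x=z/\sqrt m$ gives

$$
\frac{P_m}{1-P_m}=\int_0^\infty e^{-m\varphi(z/\sqrt m)}\,dz\ \bigg/\int_{-\infty}^0 e^{-m\varphi(z/\sqrt m)}\,dz .
$$

For $z>\sqrt m\log(1-p)$, Taylor's formula reads

$$
m\,\varphi\!\left(\frac z{\sqrt m}\right)=\sqrt m\,\varphi'(0)\,z+z^2\int_0^1(1-\theta)\,\varphi''\!\left(\frac{\theta z}{\sqrt m}\right)d\theta .
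$$

If $z>0$, both terms are non-decreasing in $m$. If $z<0$, both are non-increasing in $m$, and the range of $z$ on which the left side is finite grows with $m$. So the numerator is non-increasing and the denominator is non-decreasing. Hence $P_m$ is non-increasing. ∎
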